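# On the Continuous Lagrangian Bound for Assortment Optimization under Mixtures of Logits: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal (2015) bounds the optimal assortment revenue under a mixture of multinomial logit models by a continuous Lagrangian relaxation. He shows that this bound is tractable and at least as tight as the zero-multiplier, linear programming and grid bounds. We give a short, self-contained proof, for arbitrary nonnegative revenues, preference weights and arrival rates. The first two comparisons come from dividing one linear inequality by the logit denominator, and the third holds point by point. For tractability, which the original paper takes from other work, we show that with $N$ products it suffices to test three points on each of at most $N^2$ edges of the unit cube for each segment. With rational data, the bound can then be computed to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

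&nbsp;

A firm that serves several customer segments often has to offer all of them the same products. If each segment follows its own multinomial logit model, finding the assortment with the largest expected revenue is NP-hard; see Bront, Méndez-Díaz and Vulcano (2009) and Rusmevichientong, Shmoys, Tong and Topaloglu (2014). A heuristic assortment is therefore judged against an upper bound on the optimal revenue.

One such bound is the linear programming relaxation of the integer program of Bront et al. (2009). Another lets every segment have its own assortment. Feldman and Topaloglu (2015) strengthen the latter by using Lagrange multipliers to penalize disagreement between the segments. The resulting segment problems are hard, and they bound them by continuous knapsack problems on a grid. Kunnumkal (2015) instead allows fractional offers in the segment problems. His main result is that this bound is tractable and never exceeds any of the three tractable bounds just described. Later relaxations, such as those of Şen, Atamtürk and Kaminsky (2018) and He, Liu and Tawarmalani (2023), are not part of this comparison.

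The original proof has a separate argument for each bound. For the linear program, it changes variables, copies the offer variables, dualizes the copying constraints, and maps a fractional solution into the new program by checking three families of constraints. For zero multipliers, it uses a quasiconvexity lemma of Liu and van Ryzin (2008). For the grid, it rewrites the segment problem parametrically. Tractability rests on a companion paper, published as Kunnumkal and Martínez-de-Albéniz (2019), whose procedure involves $O(N^3)$ continuous knapsack problems; see the account in Leitner, Lodi, Roberti and Sole (2021).

We simplify this proof in two ways. 1) We derive the zero-multiplier and linear programming comparisons from a single three-line lemma. The multipliers are read off the dual of the linear program as originally stated, so the reformulations, the feasibility checks and quasiconvexity all drop out. 2) We replace the companion paper by one lemma. Its point is that we never need to determine which knapsack solution is optimal at which capacity. We only need a short list of edges of the cube that contains an optimal solution. The only outside results we use are linear programming duality and, for optimizing the multipliers, the ellipsoid method.

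Section 1 fixes notation. Section 2 defines the bounds and states the theorem. Section 3 proves the comparisons, and Section 4 proves tractability.

## 1 PROBLEM FORMULATION

There are $N$ products, with revenues $p_1\ge\dots\ge p_N\ge 0$, and $L$ segments. Segment $l$ has arrival rate $\alpha^l\ge0$, preference weights $v^l=(v^l_1,\dots,v^l_N)\ge 0$ and no-purchase weight 1. For $x\in[0,1]^N$, let

$$R^l(x)=\frac{\alpha^l\sum_j p_jv^l_jx_j}{1+v^l\cdot x}.$$

When $x$ is the indicator vector of an assortment, this is the expected revenue from segment $l$. The optimal expected revenue is

$$Z^{OPT}=\max_{x\in\{0,1\}^N}\sum_l R^l(x).$$

We write $a^+=\max\{a,0\}$.

## 2 UPPER BOUNDS

### 2.1 LINEAR PROGRAMMING RELAXATION

Relaxing the formulation of Bront et al. (2009) gives

$$
\begin{aligned}
Z^{LP}=\max\quad&\textstyle\sum_l\sum_j\alpha^lp_jv^l_jy^l_j\\
\text{s.t.}\quad&\textstyle\sum_jv^l_jy^l_j+w^l=1&&\forall l&&(1)\\
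&y^l_j\le w^l&&\forall l,j&&(2)\\
&y^l_j\le x_j&&\forall l,j&&(3)\\
&w^l-y^l_j\le1-x_j&&\forall l,j&&(4)\\
&y^l_j,\,w^l\ge0&&\forall l,j.
\end{aligned}
$$

These constraints already force $0\le x_j\le1$, so we treat $x_j$ as a free variable. The feasible set is bounded, and it contains the point $x=0$, $y=0$, $w^l=1$.

### 2.2 LAGRANGIAN RELAXATION

For multipliers $\lambda=(\lambda^1,\dots,\lambda^L)$ with $\lambda^l\in\mathbb R^N$, let

$$H(\lambda)=\max_{x\in\{0,1\}^N}\sum_l\lambda^l\cdot x=\sum_j\Big(\sum_l\lambda^l_j\Big)^+.$$

The relaxation of Feldman and Topaloglu (2015) is

$$Z^{LR}(\lambda)=\sum_l\max_{x\in\{0,1\}^N}\big[R^l(x)-\lambda^l\cdot x\big]+H(\lambda),$$

and $Z^{LR}=\inf_\lambda Z^{LR}(\lambda)$. We call $Z^{LR}(\bar0)$ the zero-multiplier bound.

### 2.3 LAGRANGIAN RELAXATION OVER A GRID

A grid $\Theta$ gives each segment points $0=\theta^{l(1)}<\dots<\theta^{l(G)}$, where $G\ge2$ and $\theta^{l(G)}\ge\sum_jv^l_j$. Let

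$$Z^{LR-D}(\lambda,\Theta)=\sum_l\ \max_{1\le g<G}\ \max_{\substack{x\in[0,1]^N\\ v^l\cdot x\le\theta^{l(g+1)}}}\left[\frac{\alpha^l\sum_jp_jv^l_jx_j}{1+\theta^{l(g)}}-\lambda^l\cdot x\right]+H(\lambda).\tag{5}$$

The grid bound of Feldman and Topaloglu (2015) is $Z^{LR-D}(\Theta)=\inf_\lambda Z^{LR-D}(\lambda,\Theta)$.

### 2.4 CONTINUOUS LAGRANGIAN RELAXATION

The bound of Kunnumkal (2015) is $Z^{LR-C}=\inf_\lambda Z^{LR-C}(\lambda)$, where

$$Z^{LR-C}(\lambda)=\sum_l\max_{x\in[0,1]^N}\big[R^l(x)-\lambda^l\cdot x\big]+H(\lambda).\tag{6}$$

Part (a) of the next theorem contains his Propositions 4–7. Parts (b) and (c) are precise forms of his assertions that (6) and the best multipliers can be computed efficiently.

**Theorem 1** *Let the revenues, preference weights and arrival rates be nonnegative.*

*(a) For every grid $\Theta$,*

$$Z^{OPT}\le Z^{LR}\le Z^{LR-C}\le\min\big\{Z^{LR}(\bar0),\ Z^{LP},\ Z^{LR-D}(\Theta)\big\}.$$

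*(b) For every $\lambda$, the value $Z^{LR-C}(\lambda)$ and maximizers in (6) can be found exactly with $O(LN^2\log N)$ arithmetic operations, comparisons and square roots.*

*(c) The infimum defining $Z^{LR-C}$ is attained. For rational data and $\epsilon\in(0,1)$, multipliers with $Z^{LR-C}(\lambda)\le Z^{LR-C}+\epsilon$, and the value $Z^{LR-C}$ to within $\epsilon$, can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

## 3 COMPARISON OF UPPER BOUNDS

The first two inequalities in (a) hold because, for every binary $x$ and every $\lambda$,

$$\sum_lR^l(x)=\sum_l\big[R^l(x)-\lambda^l\cdot x\big]+\sum_l\lambda^l\cdot x\le Z^{LR}(\lambda)\le Z^{LR-C}(\lambda).$$

To bound $Z^{LR-C}$ from above, we look for an affine function that lies above each $R^l$ on the cube. This view of Lagrange multipliers is classical; see Falk (1969). The next lemma supplies such functions.

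**Lemma 2** *Let $\gamma^l\in\mathbb R$ and $\mu^l_j,\nu^l_j\ge0$, with $\sum_l\mu^l_j=\sum_l\nu^l_j$ for all $j$. Suppose that for all $l$ and all $x\in\{0,1\}^N$,*

$$\alpha^l\sum_jp_jv^l_jx_j\le\gamma^l(1+v^l\cdot x)+\sum_j\big[\mu^l_jx_j+\nu^l_j(1-x_j)\big].\tag{7}$$

*Then $Z^{LR-C}\le\sum_l\big(\gamma^l+\sum_j\nu^l_j\big)$.*

**Proof.** Both sides of (7) are affine in $x$, so (7) holds on all of $[0,1]^N$. Its last sum is nonnegative there, so dividing by $1+v^l\cdot x\ge1$ gives

$$R^l(x)\le\gamma^l+\sum_j\nu^l_j+(\mu^l-\nu^l)\cdot x.$$

Take $\lambda=\mu-\nu$ in (6), and note that $H(\lambda)=0$. $\square$

**Proposition 3** $Z^{LR-C}\le Z^{LR}(\bar0)$.

**Proof.** Apply Lemma 2 with $\mu=\nu=0$ and $\gamma^l=\max_{x\in\{0,1\}^N}R^l(x)$. $\square$

**Proposition 4** $Z^{LR-C}\le Z^{LP}$.

**Proof.** Let $\gamma^l\in\mathbb R$ and $\sigma^l_j,\mu^l_j,\nu^l_j\ge0$ be optimal dual variables for (1), (2), (3) and (4), respectively. By linear programming duality, $Z^{LP}=\sum_l(\gamma^l+\sum_j\nu^l_j)$. The dual constraints belonging to $y^l_j$, $w^l$ and $x_j$ are

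$$\alpha^lp_jv^l_j\le\gamma^lv^l_j+\sigma^l_j+\mu^l_j-\nu^l_j,\qquad 0\le\gamma^l+\sum_j(\nu^l_j-\sigma^l_j),\qquad\sum_l\mu^l_j=\sum_l\nu^l_j.$$

Given a binary $x$, multiply the first by $x_j$, sum over $j$ and add the second. The result is (7) with the additional term $-\sum_j\sigma^l_j(1-x_j)\le0$ on the right. Hence Lemma 2 applies. $\square$

The last comparison is the rounding argument of Feldman and Topaloglu (2015) and Kunnumkal (2015), applied to one point at a time.

**Proposition 5** $Z^{LR-C}\le Z^{LR-D}(\Theta)$.

**Proof.** Given $l$ and $x\in[0,1]^N$, choose $g$ with $\theta^{l(g)}\le v^l\cdot x\le\theta^{l(g+1)}$. The pair $(g,x)$ is feasible in (5). Its value there is at least $R^l(x)-\lambda^l\cdot x$, since the numerator is nonnegative and the denominator is no larger than in $R^l(x)$. Thus $Z^{LR-C}(\lambda)\le Z^{LR-D}(\lambda,\Theta)$ for every $\lambda$. $\square$

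This proves part (a).

## 4 COMPUTING THE UPPER BOUND

Once its denominator is fixed, a segment problem is a continuous knapsack problem. This observation is used by Kunnumkal, Rusmevichientong and Topaloglu (2009), Feldman and Topaloglu (2015) and Kunnumkal and Martínez-de-Albéniz (2019). We also borrow the idea of listing candidate solutions through the crossing points of lines, from Rusmevichientong, Shen and Shmoys (2010) and Gallego and Topaloglu (2014).

We use the knapsack problem only to locate an edge of the cube, and we then search the whole edge. Every point searched is feasible, so no range of parameter values has to be attached to an edge.

**Lemma 6** *For any $l$ and any $\lambda^l\in\mathbb R^N$, the function $f(x)=R^l(x)-\lambda^l\cdot x$ can be maximized over $[0,1]^N$ with $O(N^2\log N)$ arithmetic operations, comparisons and square roots.*

**Proof.** Drop the index $l$. A product with $v_j=0$ contributes only $-\lambda_jx_j$ and is settled by the sign of $\lambda_j$, so assume that all $v_j>0$. Let $c_j=\lambda_j/v_j$. For $t\in\mathbb R$, rank the products by decreasing score $s_j(t)=tp_j-c_j$, with ties going to the smaller index. Let $S_k(t)$ be the set of products ranked ahead of $k$. Let $E_k(t)$ be the edge of the cube on which $x_j=1$ for $j\in S_k(t)$, $x_k\in[0,1]$, and all other coordinates are zero.

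*Some edge $E_k(t)$ contains a maximizer.* Take any maximizer $\hat x$ and put $t=\alpha/(1+v\cdot\hat x)$. Starting from $x=0$, raise the coordinates to 1 one after another in rank order, and stop when $v\cdot x=v\cdot\hat x$. Then $x\in E_k(t)$ for some $k$, and

$$f(x)-f(\hat x)=\sum_js_j(t)\,v_j(x_j-\hat x_j)=\sum_j\big[s_j(t)-s_k(t)\big]v_j(x_j-\hat x_j)\ge0.$$

Both equalities use $v\cdot x=v\cdot\hat x$. The inequality holds term by term, because $x_j=1$ ahead of $k$ and $x_j=0$ behind $k$.

*There are at most $N^2$ such edges.* For $i<j$, product $i$ is ahead of $j$ exactly when $t(p_i-p_j)\ge c_i-c_j$. As $t$ increases, the order of this pair never changes if $p_i=p_j$. Otherwise it changes once, when $t$ reaches $(c_i-c_j)/(p_i-p_j)$. So for fixed $k$, each other product enters or leaves $S_k(t)$ at most once. Hence $S_k(t)$ takes at most $N$ values, and we can run through them by sorting the crossing points that involve $k$.

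*Three points on each edge suffice.* On $E_k(t)$, let $V=1+\sum v_j$, $P=\sum p_jv_j$ and $\Lambda=\sum\lambda_j$, with sums over $S_k(t)$. In terms of $u=V+v_kx_k\in[V,V+v_k]$ and $b=\alpha(p_kV-P)$,

$$f=(\alpha p_k-\Lambda+c_kV)-\frac bu-c_ku.\tag{8}$$

This is monotone in $u$ unless $bc_k>0$, in which case its only positive stationary point is $\sqrt{b/c_k}$. So we test the two endpoints, together with this point if it exists and lies between them.

Each entry or exit updates $V$, $P$ and $\Lambda$ in constant time. Each $k$ therefore takes $O(N\log N)$ operations, including the sort, and the best point tested is a maximizer. $\square$

Applying Lemma 6 to every segment proves part (b).

For part (c), we use the ellipsoid method in the following form. Let $F:\mathbb R^n\to\mathbb R$ be convex, with a minimizer in $[-B,B]^n$ for a given rational $B$. Suppose that an oracle evaluates $F$ at rational points to any requested accuracy. Then a rational point whose value is within $\epsilon$ of the minimum can be found in oracle-polynomial time in $n$, the encoding length of $B$ and $\log(1/\epsilon)$. This is Theorem 4.3.13 of Grötschel, Lovász and Schrijver (1988), applied to the box $[-B-1,B+1]^n$.

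**Proof of Theorem 1(c).** The function $Z^{LR-C}(\lambda)$ is finite and is a maximum of affine functions of $\lambda$, so it is convex and continuous. Fix $j$, and try $x=0$ and the $j$th unit vector in each segment of (6). Since $R^l\ge0$,

$$Z^{LR-C}(\lambda)\ge\sum_l(-\lambda^l_j)^++\Big(\sum_l\lambda^l_j\Big)^+=\max\Big\{\sum_l(-\lambda^l_j)^+,\ \sum_l(\lambda^l_j)^+\Big\}\ge\max_l|\lambda^l_j|.$$

Also $Z^{LR-C}(\bar0)\le B$, where $B=p_1\sum_l\alpha^l$. The infimum is therefore attained in $[-B,B]^{LN}$.

For rational data and rational $\lambda$, each value tested in (8) has the form $q\pm\sqrt r$ with $q$ and $r$ rational of polynomial size. Whether a stationary point lies on its edge is decided exactly by squaring. So Lemma 6 evaluates $Z^{LR-C}(\lambda)$ to within $\delta$ in time polynomial in the sizes of the data and of $\lambda$, and in $\log(1/\delta)$. Running the ellipsoid method with accuracy $\epsilon/2$ gives the multipliers, and one more evaluation with accuracy $\epsilon/2$ gives the value. $\square$
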